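# Convergence Rate of Message Passing for Linear Systems without Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known a priori error bounds for the message-passing (Gaussian belief propagation) solver of a linear system assume generalised diagonal dominance and ignore cancellation between different paths. This paper gives bounds that use this cancellation, for symmetric and non-symmetric systems on arbitrary graphs. A general bound contains the main theorem of Zhang, Cai and Fu and holds under a strictly weaker assumption. In the Euclidean norm, we bound the error through the numerical radius $w$ of the Jacobi matrix and a local root-sum-of-squares coupling $\sigma$. The algorithm converges if $w^2+4\sigma^2<1$. For $\sigma\le w$, its worst-case rate is exactly $(w+\sqrt{w^2+4\sigma^2})/(1+\sqrt{1-4\sigma^2})$ whenever this number lies in $[\sqrt{2/7},1)$. In particular, $1/\sqrt5$ is the sharp convergence threshold for the spectral norm of the Jacobi matrix.

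## I. Introduction

Many estimation and control tasks over a network reduce to a sparse linear system $Ax=b$ in which each node knows one equation and needs one unknown. Gaussian belief propagation (BP) solves such a system by exchanging messages between neighbours. It is exact on acyclic graphs. On loopy graphs it may diverge, so conditions and rates that can be read from $A$ in advance are needed.

For symmetric $A$, convergence was proved under diagonal dominance in [4], and under walk-summability, or equivalently generalised diagonal dominance, in [5], [6]. Rate bounds under this assumption appear in [7], [8]. The algorithm was extended to non-symmetric matrices in [2], [3]. For that version, Zhang, Cai and Fu [1, Theorem 1] bounded the error at every node and iteration. They deduced that the asymptotic rate is at most $\rho(|R|)$, where $R$ is the Jacobi iteration matrix and $|R|$ is its entrywise modulus.

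These bounds add up the moduli of the contributions of all paths. If every node has $d$ neighbours and every coupling has modulus $r$, they require $r<1/d$ whatever the signs, although $\|R\|_2$ can be as small as $r\sqrt d$.

Other work addresses different questions. The necessary and sufficient condition in [9] is stated through the limiting messages of a symmetric system. The recent paper [10] studies fixed points of the variance equations. The methods in [11], [12] obtain convergence by changing the algorithm. Closest in spirit to our results are the singular value conditions of Rangan, Schniter, Fletcher and Sarkar [13]. These concern approximate message passing, which keeps messages on nodes rather than edges.

We analyse the algorithm of [1] without modifying it. No randomness, girth or degree assumption is made. The contributions are as follows.

- Theorem 1 lets any chosen set of edges enter the bound through the norm of its signed matrix. The empty set gives back [1, Theorem 1]. Other choices cover systems that are not generalised diagonally dominant.
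- Theorem 2 gives a Euclidean error bound at every iteration, with the absolute constant $2\sqrt2$. Theorem 3 gives a matching lower bound. Together they yield the exact worst-case rate and the threshold $1/\sqrt5$ (Corollary 2).
- For symmetric systems with $\sigma^2<2/9$, Theorem 4 shows that the algorithm converges if and only if the Jacobi method does. This equivalence fails for non-symmetric systems.

Sections II and III state the problem and the algorithm. Section IV develops the tools, and Section V proves the bounds. Examples follow in Section VI and conclusions in Section VII.

## II. Problem Formulation

Let $A=\{a_{ij}\}$ be a real or complex $n\times n$ matrix with all $a_{ii}\ne0$, and let $b=Ax^\star$. The undirected graph $G=\{V,E\}$ has $V=\{1,\dots,n\}$ and joins $i\ne j$ when $a_{ij}\neq0$ or $a_{ji}\ne0$. The set of neighbours of $i$ is $N_i$.

Write $A_d=\mathrm{diag}\{a_{ii}\}$. For any positive diagonal matrix $D=\mathrm{diag}\{d_i\}$, the scaled Jacobi matrix is
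$$R=\{r_{ij}\}=I-D^{-1}A_d^{-1}AD .$$
We write $\rho(\cdot)$ for the spectral radius and $\|\cdot\|_p$ for the vector $p$-norm and its induced matrix norm. Generalised diagonal dominance means that $\|R\|_\infty<1$ for some $D$, or equivalently that $\rho(|R|)<1$.

**Definition 1.** Let $1\le p\le\infty$ and let $F\subseteq E$ be a set of undirected edges. Let $F_i$ be the set of neighbours of $i$ along $F$, and let $N_i'=N_i\setminus F_i$. Split $R=P+Q$, where $Q$ keeps the entries on $F$ and $P$ keeps the others. Define
$$\varrho=\||P|\|_p,\qquad \gamma=\|Q\|_p,\qquad \kappa=\max_i\sum_{j\in F_i}|r_{ij}r_{ji}|,$$
$$\chi=\sqrt{\gamma^2+8\kappa},\qquad \theta=\varrho+\chi .$$

**Definition 2.** The *numerical radius* and the *local coupling* of $R$ are
$$w(R)=\max_{x\in\mathbb C^n,\ \|x\|_2=1}|x^*Rx|,\qquad \sigma(R)=\max_i\Big(\sum_{j}\frac{|r_{ij}|^2+|r_{ji}|^2}{2}\Big)^{1/2}.$$

Both $w(R)$ and $\sigma(R)$ are at most $\|R\|_2$. Each of the conditions $\theta<1$ and $w(R)<1$ implies $\rho(R)<1$, and hence that $A$ is invertible.

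For the estimates $x^{(k)}$ defined next, the *asymptotic convergence rate* is
$$\lambda_\infty=\sup_{x^\star}\ \limsup_{k\to\infty}\|x^{(k)}-x^\star\|^{1/k}.$$

## III. The Distributed Solver

**Algorithm 1** ([1]–[3]).

- *Initialisation:* Set $a_i^{(0)}=a_{i\to j}^{(0)}=a_{ii}$ and $b_i^{(0)}=b_{i\to j}^{(0)}=b_i$.
- *Main loop:* For $k=1,2,\dots$, node $i$ sends to each $j\in N_i$
$$a_{i\to j}^{(k)}=a_{ii}-\sum_{v\in N_i\setminus j}\frac{a_{iv}a_{vi}}{a_{v\to i}^{(k-1)}},\qquad b_{i\to j}^{(k)}=b_i-\sum_{v\in N_i\setminus j}\frac{a_{iv}b_{v\to i}^{(k-1)}}{a_{v\to i}^{(k-1)}}.\tag{1}$$
It computes $a_i^{(k)}$ and $b_i^{(k)}$ by the same formulas with sums over all of $N_i$.
- *Estimate:* $x_i^{(k)}=b_i^{(k)}/a_i^{(k)}$.

We call $a_{i\to j}^{(k)}$ and $a_i^{(k)}$ the *pivots*. Any term with $a^{(-1)}_{v\to i}$ in its denominator is taken to be zero, and we put $x^{(-1)}=0$. Then (1) also holds for $k=0$.

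Replace $(A,b)$ by $(I-R,\ D^{-1}A_d^{-1}b)$. By induction, this divides the pivots of node $i$ by $a_{ii}$, its $b$-variables by $a_{ii}d_i$, and $x_i^{(k)}$ by $d_i$ (cf. [1, Lemma 3]). **We therefore assume $A=I-R$ from now on.** Every result holds for the original system and any $D$, with $\|x\|_p$ read as $\|D^{-1}x\|_p$.

## IV. Preliminary Analysis for Loopy Graphs

### A. Error Recursions

Suppose no pivot vanishes. Fix $\lambda>0$ and put $S=\{s_{ij}\}=R/\lambda$. For $k\ge-1$, define the rescaled errors
$$y^{(k)}=\frac{x^\star-x^{(k)}}{\lambda^{k+1}},\qquad y_{i\to j}^{(k)}=\frac1{\lambda^{k+1}}\Big(x_i^\star-\frac{b_{i\to j}^{(k)}+r_{ij}x_j^\star}{a_{i\to j}^{(k)}}\Big).$$
Thus $y_i^{(-1)}=y_{i\to j}^{(-1)}=x_i^\star$. For $k\ge0$, also define
$$u_{ij}^{(k)}=y_{j\to i}^{(k-1)}-y_j^{(k-1)}+\frac{\lambda^2s_{ji}\,y_i^{(k)}}{a_{j\to i}^{(k-1)}},$$
so that $u_{ij}^{(0)}=0$.

**Lemma 1.** *For $k\ge0$,*
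$$a_{i\to j}^{(k)}y_{i\to j}^{(k)}=\sum_{v\in N_i\setminus j}s_{iv}y_{v\to i}^{(k-1)},\qquad a_i^{(k)}y_i^{(k)}=\sum_{v\in N_i}s_{iv}y_{v\to i}^{(k-1)},\tag{2}$$
$$y^{(k)}=Sy^{(k-1)}+f^{(k)},\qquad\text{where}\quad f_i^{(k)}=\sum_{j\in N_i}s_{ij}u_{ij}^{(k)}.\tag{3}$$
*For $k\ge1$,*
$$a_{j\to i}^{(k-1)}u_{ij}^{(k)}=s_{ji}\big(\lambda^2y_i^{(k)}-y_i^{(k-2)}-u_{ji}^{(k-1)}\big).\tag{4}$$

*Proof.* From (1) and $x_i^\star-b_i=\sum_vr_{iv}x_v^\star$,
$$a_{i\to j}^{(k)}x_i^\star-b_{i\to j}^{(k)}-r_{ij}x_j^\star=\sum_{v\in N_i\setminus j}r_{iv}\Big(x_v^\star-\frac{b_{v\to i}^{(k-1)}+r_{vi}x_i^\star}{a_{v\to i}^{(k-1)}}\Big).$$
Dividing by $\lambda^{k+1}$ gives the first identity in (2). The second follows in the same way. Next, the definition of $u_{ij}^{(k)}$ and (2) give
$$\sum_js_{ij}\big(y_j^{(k-1)}+u_{ij}^{(k)}\big)=a_i^{(k)}y_i^{(k)}+(1-a_i^{(k)})y_i^{(k)},$$
which is (3).

Finally, subtract the two identities in (2) at node $j$ and time $k-1$. Using $a_j^{(k-1)}=a_{j\to i}^{(k-1)}-\lambda^2s_{ji}s_{ij}/a_{i\to j}^{(k-2)}$, we obtain
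$$a_{j\to i}^{(k-1)}\big(y_{j\to i}^{(k-1)}-y_j^{(k-1)}\big)=-s_{ji}\big(y_i^{(k-2)}+u_{ji}^{(k-1)}\big).\tag{5}$$
Adding $\lambda^2s_{ji}y_i^{(k)}$ to both sides gives (4). ∎

**Remark 1.** Equations (3)–(4) describe Algorithm 1 exactly as the Jacobi method plus a correction generated separately on each edge. They are a time-varying counterpart of the weighted Ihara–Bass formula, which Watanabe and Fukumizu [14] used for BP. The correction plays the role of the memory term in approximate message passing [13].

### B. Bounds on the Pivots

**Lemma 2.** *Let $0<\alpha\le1$. Suppose $c_{ij}\ge|r_{ij}r_{ji}|$ on every edge and $\sum_{j\in N_i}c_{ij}\le\alpha(1-\alpha)$ for every $i$. Then, for all $k\ge0$,*
$$|a_{i\to j}^{(k)}-1|\le1-\alpha-c_{ij}/\alpha,\qquad |a_i^{(k)}-1|\le1-\alpha .$$

*Proof.* Both right-hand sides are non-negative, which settles $k=0$. If the claim holds at time $k-1$, all pivots at that time have modulus at least $\alpha$. Then (1) gives
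$$|a_{i\to j}^{(k)}-1|\le\sum_{v\in N_i\setminus j}c_{iv}/\alpha\le1-\alpha-c_{ij}/\alpha .$$
Summing over all of $N_i$ gives the second bound. ∎

The next lemma handles the edges outside $F$. It adapts [1, Lemma 1] and the walk-sum argument of [5], [6]. A proof is given in the Appendix.

**Lemma 3.** *Let $T=\{t_{ij}\}$ be non-negative and supported on $E\setminus F$. Suppose $\rho(T)\le c-\alpha$ with $\alpha>0$. Then there are $\mu_i,\mu_{i\to j}\in[\alpha,c]$, for $i\in V$ and $j\in N_i'$, such that*
$$\mu_{i\to j}=c-\sum_{v\in N_i'\setminus j}\frac{t_{iv}t_{vi}}{\mu_{v\to i}},\qquad \mu_i=c-\sum_{v\in N_i'}\frac{t_{iv}t_{vi}}{\mu_{v\to i}}.\tag{6}$$
*Moreover, if real numbers $Y_{i\to j}$, $Y_i$, $\Psi_i$ satisfy*
$$\mu_{i\to j}Y_{i\to j}\le\Psi_i+\sum_{v\in N_i'\setminus j}t_{iv}Y_{v\to i},\qquad \mu_iY_i\le\Psi_i+\sum_{v\in N_i'}t_{iv}Y_{v\to i},\tag{7}$$
*then $Y=(Y_i)$ satisfies $Y\le(cI-T)^{-1}\Psi$ componentwise.*

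### C. An Inequality for a Single Edge

The sharp constants come from the following estimate for the recursion (4). Its proof is a multiplier argument of the kind used in absolute stability theory [15].

**Lemma 4.** *Let $\alpha,\nu>0$, $\tau\ge2/7$ and $0<\lambda^2\le\tau$. Let the complex numbers $s_k$ satisfy $|s_{k-1}|^2+|s_k|^2=2\nu$ for all $k$, and let $\mathrm{Re}\,a_k\ge\alpha+\tau\nu/\alpha$. Given arbitrary $y_{-1},\dots,y_K\in\mathbb C$, define $u_0=0$ and*
$$a_ku_k=s_{k-1}(\lambda^2y_k-y_{k-2}-u_{k-1}),\qquad1\le k\le K.$$
*Then*
$$\mathrm{Re}\sum_{k=1}^K\overline{y_k}\,s_ku_k\le\frac{(1+\tau)\nu}{\alpha}\sum_{k=-1}^K|y_k|^2 .$$

*Proof.* Extend $y$ and $u$ by zero, and use the norm and inner product of $\ell^2(\mathbb Z)$. Put
$$f_k=s_ku_k,\qquad g_k=-\overline{s_{k+1}}\,u_{k+2},\qquad g'_k=\frac{\lambda^2}{\tau}\,\overline{s_{k-1}}\,u_k .$$
Multiply the recursion by $\overline{u_k}$, sum over $k$ and take real parts. This gives
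$$\mathrm{Re}\langle y,g+\tau g'\rangle\ge\Big(\alpha+\frac{\tau\nu}\alpha\Big)\|u\|^2+X,\qquad X=\mathrm{Re}\sum_k\overline{u_k}\,s_{k-1}u_{k-1}.$$
Shifting the index shows that $X$ equals both $\mathrm{Re}\sum_k\overline{u_{k+1}}f_k$ and $-\mathrm{Re}\sum_k\overline{u_{k+1}}g_k$. Hence
$$|X|\le\tfrac12\|u\|\,\|f-g\|\le\frac{\tau\nu}\alpha\|u\|^2+\frac{\alpha}{16\tau\nu}\|f-g\|^2,$$
and therefore
$$\mathrm{Re}\langle y,g+\tau g'\rangle\ge\frac\alpha\nu\Big(\nu\|u\|^2-\frac{\|f-g\|^2}{16\tau}\Big).\tag{8}$$

Let $v=\omega_1f+\omega_2g+\omega_3g'$, with weights $\omega_1=\frac12$, $\omega_2=\frac1{2(1+\tau)}$ and $\omega_3=\frac\tau{2(1+\tau)}$, which sum to one. We have $\|g'\|\le\|g\|$ and $\|f\|^2+\|g\|^2=2\nu\|u\|^2$. So
$$\omega_1\|f\|^2+\omega_2\|g\|^2+\omega_3\|g'\|^2\le\nu\|u\|^2.$$
The variance identity for a weighted mean now gives
$$\nu\|u\|^2-\|v\|^2\ge\omega_1\|f-v\|^2+\omega_2\|g-v\|^2\ge\frac{\omega_1\omega_2}{\omega_1+\omega_2}\|f-g\|^2=\frac{\|f-g\|^2}{2(2+\tau)}.$$
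Since $\tau\ge2/7$, we have $2(2+\tau)\le16\tau$. The right-hand side of (8) is thus at least $(\alpha/\nu)\|v\|^2$.

Finally, $f=2v-(g+\tau g')/(1+\tau)$, so
$$\mathrm{Re}\langle y,f\rangle\le2\|y\|\|v\|-\frac{\alpha}{(1+\tau)\nu}\|v\|^2\le\frac{(1+\tau)\nu}\alpha\|y\|^2 .\qquad∎$$

## V. Convergence Rate Bounds

### A. A General Bound

Define the absolute path sums along $E\setminus F$ by $h_{i\to j}^{(-1)}=h_i^{(-1)}=|x_i^\star|$ and, for $k\ge0$,
$$|a_{i\to j}^{(k)}|\,h_{i\to j}^{(k)}=\sum_{v\in N_i'\setminus j}|r_{iv}|\,h_{v\to i}^{(k-1)},\qquad |a_i^{(k)}|\,h_i^{(k)}=\sum_{v\in N_i'}|r_{iv}|\,h_{v\to i}^{(k-1)}.\tag{9}$$

**Theorem 1.** *Suppose $\theta<1$ for some $p$ and $F$ in Definition 1. Then no pivot vanishes, and for all $\lambda\in(\theta,1]$ and $k\ge0$,*
$$\|x^{(k)}-x^\star\|_p\le\frac{\lambda^{k+2}}{\lambda-\theta}\,\|x^\star\|_p .\tag{10}$$
*Moreover, there are non-negative vectors $z^{(k)}$ such that, for all $i$,*
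$$|x_i^{(k)}-x_i^\star|\le h_i^{(k)}+z_i^{(k)},\qquad \|z^{(k)}\|_p\le\frac{\chi}{\lambda-\varrho}\cdot\frac{\lambda^{k+2}}{\lambda-\theta}\,\|x^\star\|_p .\tag{11}$$

*Proof.* Put $\hat\gamma=\gamma/\lambda$, $\hat\kappa=\kappa/\lambda^2$, $\hat\chi=\chi/\lambda$ and $\delta=1-\varrho/\lambda$. Then $\delta>\hat\chi$. Let $\alpha>m\ge0$ be determined by $\alpha+m=\delta$ and $\alpha m=\hat\kappa$.

Apply Lemma 3 with $T=|P|/\lambda$ and $c=1-m$. This is allowed because $\|T\|_p=c-\alpha$, which also gives
$$\|(cI-T)^{-1}\|_p\le1/\alpha.\tag{12}$$

*Step 1: the pivots.* Set $\mu_{i\to j}=\mu_i$ for $j\in F_i$. We claim that $|a_{i\to j}^{(k)}|\ge\mu_{i\to j}$ and $|a_i^{(k)}|\ge\mu_i$. This holds for $k=0$ because $c\le1$.

Suppose it holds at time $k-1$. Since $\lambda\le1$, the terms of the pivot sum in (1) with $v\in F_i$ have total modulus at most $\hat\kappa/\alpha=m$. A term with $v\in N_i'$ has modulus at most $t_{iv}t_{vi}/\mu_{v\to i}$. The claim at time $k$ follows from (6). In particular, every pivot has modulus at least $\alpha$.

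*Step 2: the edges outside $F$.* For $k\ge0$, put
$$\phi_i^{(k)}=\sum_{j\in F_i}s_{ij}y_{j\to i}^{(k-1)},\qquad \xi_{ij}^{(k)}=y_j^{(k-1)}+u_{ij}^{(k)},$$
and let both be zero for $k=-1$. Fix $K\ge0$. Let $Y_i$, $Y_{i\to j}$, $\Phi_i$, $\Xi_{ij}$ be the $p$-norms, over $-1\le k\le K$, of the sequences $y_i^{(k)}$, $y_{i\to j}^{(k)}$, $\phi_i^{(k)}$, $\xi_{ij}^{(k)}$.

By (2), Step 1 and Minkowski's inequality, (7) holds with $\Psi_i=|x_i^\star|+\Phi_i$. The term $|x_i^\star|$ accounts for time $-1$. Lemma 3 and (12) give
$$\alpha\|Y\|_p\le\|x^\star\|_p+\|\Phi\|_p.\tag{13}$$

*Step 3: the edges in $F$.* Let $j\in F_i$. By (4),
$$\Xi_{ji}\le Y_i+\frac{|s_{ij}|}\alpha(Y_j+\Xi_{ij}),$$
and the same holds with $i$ and $j$ exchanged. Substitute one inequality into the other, and use $|s_{ij}|\le\hat\gamma$ and $|s_{ij}s_{ji}|\le\alpha m$. The result is
$$\Xi_{ji}\le\frac{(\alpha+m)Y_i+2\hat\gamma Y_j}{\alpha-m}.$$
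By (5),
$$\phi_i^{(k)}=\frac{(Qy^{(k-1)})_i}{\lambda}-\sum_{j\in F_i}\frac{s_{ij}s_{ji}}{a_{j\to i}^{(k-1)}}\,\xi_{ji}^{(k-1)}.$$
The same exponent $p$ is used in space and time, so the first term contributes at most $\hat\gamma\|Y\|_p$ to $\|\Phi\|_p$. The matrix with entries $|s_{ij}s_{ji}|/\alpha$ on $F$ is symmetric with row sums at most $m$, so its $p$-norm is at most $m$. Hence $\|\Phi\|_p\le\Gamma\|Y\|_p$, where
$$\Gamma=\hat\gamma+m\,\frac{\alpha+m+2\hat\gamma}{\alpha-m}=(\hat\gamma+m)\frac{\delta}{\sqrt{\delta^2-4\hat\kappa}}.$$

*Step 4: $m+\Gamma\le\hat\chi$.* This is trivial if $\hat\chi=0$. Otherwise, fix $\hat\gamma$ and $\hat\kappa$. Both $m=2\hat\kappa/(\delta+\sqrt{\delta^2-4\hat\kappa})$ and $\Gamma$ are non-increasing in $\delta$. It therefore suffices to take $\delta=\hat\chi$, and by homogeneity $\hat\chi=1$.

Put $t=\sqrt{1-4\hat\kappa}$, so that $m=(1-t)/2$. The claim becomes $\hat\gamma\le t-2\hat\kappa$. Since $\hat\kappa\le1/8$, the right-hand side is positive, and
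$$(t-2\hat\kappa)^2=1-4\hat\kappa-4\hat\kappa t+4\hat\kappa^2\ge1-8\hat\kappa=\hat\gamma^2 .$$

*Step 5: conclusion.* Step 4 gives $\alpha-\Gamma\ge\delta-\hat\chi=1-\theta/\lambda$. By (13), $\|Y\|_p\le\lambda\|x^\star\|_p/(\lambda-\theta)$. Since $\|y^{(K)}\|_p\le\|Y\|_p$, this proves (10).

For (11), take moduli in (2) and subtract (9) divided by $\lambda^{k+1}$. Consider the positive parts of $|y_{i\to j}^{(k)}|-\lambda^{-k-1}h_{i\to j}^{(k)}$ and of $|y_i^{(k)}|-\lambda^{-k-1}h_i^{(k)}$. They vanish at $k=-1$, and their norms in time satisfy (7) with $\Psi=\Phi$. Thus $z_i^{(K)}=\max\{|x_i^{(K)}-x_i^\star|-h_i^{(K)},0\}$ obeys
$$\|z^{(K)}\|_p\le\lambda^{K+1}\frac\Gamma\alpha\|Y\|_p,\qquad\text{where}\quad\frac\Gamma\alpha\le\frac{\hat\chi-m}{\delta-m}\le\frac{\hat\chi}\delta=\frac{\chi}{\lambda-\varrho}.\qquad∎$$

**Remark 2.** Theorem 1 contains [1, Theorem 1]. The weak scaled diagonal dominance assumed there implies generalised diagonal dominance [1, Lemma 4]. So $F=\emptyset$ and $p=\infty$ give $\theta<1$ for a suitable $D$. Then $\chi=0$, and (11) reads $|x_i^{(k)}-x_i^\star|\le h_i^{(k)}$, an inequality that is unaffected by the choice of $D$.

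The proof in [1] moves from one layer of the unwrapped tree to the next by applying the triangle inequality to (2). It therefore applies unchanged to (9), and the bound in [1] is an upper estimate of $h_i^{(k)}$. What is new here is that $F$ may be non-empty.

**Corollary 1.** *For every $p$ and $F$,*
$$\lambda_\infty\le\||P|\|_p+3\|Q\|_p$$
*whenever the right-hand side is below one. In particular, Algorithm 1 converges if $\|R\|_p<1/3$ for some $p$.*

*Proof.* Each column of $Q$ has $p$-norm at most $\gamma$, and each row has dual norm at most $\gamma$. Hölder's inequality gives $\kappa\le\gamma^2$, so $\chi\le3\gamma$. Now let $\lambda\downarrow\theta$ in (10). ∎

### B. The Exact Worst-Case Rate

For $p=2$ and $F=E$, Lemma 4 leads to optimal constants. For $w>0$ and $0<\sigma\le1/2$, define
$$\ell=\frac{w+\sqrt{w^2+4\sigma^2}}2,\qquad \psi=\psi(w,\sigma)=\frac{w+\sqrt{w^2+4\sigma^2}}{1+\sqrt{1-4\sigma^2}}.$$

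**Theorem 2.** *Suppose $w(R)\le w$, $\sigma(R)\le\sigma$ and $w^2+4\sigma^2<1$. Put $\tau=\max\{\psi^2,2/7\}$ and $\lambda=\ell+\tau(\ell-w)$. Then no pivot vanishes, and for all $k\ge0$,*
$$\|x^{(k)}-x^\star\|_2\le2\sqrt2\,\lambda^{k+1}\|x^\star\|_2.\tag{14}$$
*Here $\lambda\le\sqrt{w^2+4\sigma^2}<1$, and $\lambda=\psi$ whenever $\psi\ge\sqrt{2/7}$.*

*Proof. Step 1: the parameters.* We have $\ell(\ell-w)=\sigma^2$. The convex polynomial $(\ell-w)t^2-t+\ell$ has smaller root $\psi$, and its value at $t=1$ is $\sqrt{w^2+4\sigma^2}-1<0$. Hence $\psi<1$, and the polynomial is non-positive on $[\psi,1]$.

Taking $t=\sqrt\tau$ gives $\lambda\le\sqrt\tau$, with equality if $\tau=\psi^2$. Since $\tau<1$, we also have $\lambda\le2\ell-w=\sqrt{w^2+4\sigma^2}$.

Put $\alpha=\ell/\lambda\in[1/2,1]$. Direct substitution shows that
$$\alpha(1-\alpha)=\frac{\tau\sigma^2}{\lambda^2},\qquad \frac w\lambda+\frac{(1+\tau)\sigma^2}{\alpha\lambda^2}=1.\tag{15}$$
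Let $\nu_{ij}=(|s_{ij}|^2+|s_{ji}|^2)/2$. Then $\sum_j\nu_{ij}\le\sigma^2/\lambda^2$ and $\tau\nu_{ij}\ge\lambda^2\nu_{ij}\ge|r_{ij}r_{ji}|$. Lemma 2 with $c_{ij}=\tau\nu_{ij}$ gives
$$\mathrm{Re}\,a_{i\to j}^{(k)}\ge\alpha+\tau\nu_{ij}/\alpha,\qquad |a_i^{(k)}|\ge1/2.\tag{16}$$

*Step 2: a positivity property.* Fix $K\ge0$. Let $y=(y^{(-1)},\dots,y^{(K)})$ now be an *arbitrary* sequence in $\mathbb C^n$. Generate $u_{ij}^{(k)}$ from it by (4), starting from $u_{ij}^{(0)}=0$, and put $f_i^{(k)}=\sum_js_{ij}u_{ij}^{(k)}$. Define a linear map $\mathcal L$ by
$$(\mathcal Ly)^{(-1)}=y^{(-1)},\qquad(\mathcal Ly)^{(k)}=y^{(k)}-Sy^{(k-1)}-f^{(k)}\quad(0\le k\le K).$$
We claim that $\mathcal L+\mathcal L^*$ is positive semidefinite.

Write $\|y\|^2=\sum_k\|y^{(k)}\|_2^2$, $\iota=\sqrt{-1}$ and $\hat y(t)=\sum_ky^{(k)}e^{\iota kt}$. Parseval's identity gives
$$\mathrm{Re}\sum_{k=0}^K y^{(k)*}Sy^{(k-1)}=\frac1{2\pi}\int_0^{2\pi}\mathrm{Re}\big(e^{\iota t}\,\hat y(t)^*S\hat y(t)\big)\,dt\le\frac w\lambda\|y\|^2.\tag{17}$$

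For an ordered pair $(i,j)$ of neighbours, set
$$(y_k,u_k,s_k,a_k)=\big(y_i^{(k)},\,u_{ij}^{(k)},\,s_{ij},\,a_{j\to i}^{(k-1)}\big)$$
for even $k$, and exchange $i$ and $j$ for odd $k$. By (4) and (16), Lemma 4 applies with $\nu=\nu_{ij}$. Summing its conclusion over all ordered pairs counts each triple $(i,j,k)$ once. Hence
$$\mathrm{Re}\sum_{k=0}^K y^{(k)*}f^{(k)}\le\frac{1+\tau}\alpha\sum_{k,i}|y_i^{(k)}|^2\sum_j\nu_{ij}\le\frac{(1+\tau)\sigma^2}{\alpha\lambda^2}\|y\|^2.\tag{18}$$
The claim follows from (15), (17) and (18).

*Step 3: the error at time $K$.* We use the positive real part argument that underlies Berger's power inequality [16]. The matrix $\mathcal L$ is block lower triangular. Its diagonal block is $I$ at time $-1$ and, by (4), $\mathrm{diag}\{a_i^{(k)}\}$ at time $k\ge0$. So $\mathcal G=\mathcal L^{-1}$ exists and is block lower triangular, and $\mathcal G+\mathcal G^*=\mathcal G(\mathcal L+\mathcal L^*)\mathcal G^*$ is positive semidefinite.

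Let $M$ be the $(K,-1)$ block of $\mathcal G$. The principal submatrix of $\mathcal G+\mathcal G^*$ at times $-1$ and $K$ is
$$\begin{bmatrix}2I&M^*\\ M&2\,\mathrm{diag}\{\mathrm{Re}(1/a_i^{(K)})\}\end{bmatrix}.$$
It is positive semidefinite, and its second diagonal block is at most $4I$ by (16). Thus $\|M\|_2^2\le8$.

By Lemma 1, the actual rescaled errors satisfy $\mathcal Ly=(x^\star,0,\dots,0)$. Therefore $y^{(K)}=Mx^\star$, which proves (14). ∎

We next show that the rate $\psi$ cannot be lowered, even for real normal matrices.

**Theorem 3.** *Let $0<\sigma\le\min\{w,1/2\}$ and $\varepsilon>0$. There is a real normal matrix $R$ with zero diagonal such that $\|R\|_2=w(R)=w$, $\sigma(R)=\sigma$, the matrix $I-R$ is invertible, no pivot vanishes, and $\lambda_\infty\ge\psi(w,\sigma)-\varepsilon$.*

*Proof.* Take a large prime $q\equiv1\pmod4$. Let $J$ be the $q\times q$ all-ones matrix. Let $C$ be the Paley matrix, whose entry $C_{ij}$ is the Legendre symbol of $i-j$ modulo $q$. It is symmetric, has zero diagonal and $\pm1$ elsewhere, and satisfies $CJ=0$ and $C^2=qI-J$. Define
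$$R=\begin{bmatrix}sC&tJ\\-tJ&sC\end{bmatrix},\qquad t=\frac wq,\qquad s=\sqrt{\frac{\sigma^2-w^2/q}{q-1}} .$$
Then $\sigma(R)=\sigma$, and $R$ is normal with eigenvalues $\pm s\sqrt q$ and $\pm\iota w$. Since $\sigma\le w$, we have $s\sqrt q\le\sigma$. Hence $\|R\|_2=w(R)=w$ and $I-R$ is invertible.

By Lemma 2 with $\alpha=1/2$, all pivots lie in $[1/2,3/2]$. The pivot $a_{i\to j}^{(k)}$ takes one value $\alpha_k$ when $i$ and $j$ are in the same half, and one value $\beta_k$ otherwise. These satisfy
$$\alpha_k=1-\frac{(q-2)s^2}{\alpha_{k-1}}+\frac{qt^2}{\beta_{k-1}},\qquad \beta_k=1-\frac{(q-1)s^2}{\alpha_{k-1}}+\frac{(q-1)t^2}{\beta_{k-1}}.$$
Put $\sigma_q^2=(q-2)s^2$. Then $\beta_k\le\alpha_k\le1+2w^2/q-\sigma_q^2/\alpha_{k-1}$. Taking upper limits gives $\limsup_k\alpha_k\le a_q$, where $a_q$ is the larger root of $a^2-(1+2w^2/q)a+\sigma_q^2$.

Let $x^\star$ equal $1$ on the first half and $\iota$ on the second. Then $r_{ij}x_j^\star=\iota t\,x_i^\star$ whenever $i$ and $j$ are in different halves. Use (2) with $\lambda=1$. By induction,
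$$y_{i\to j}^{(k)}=\iota^{k+1}x_i^\star\cdot\begin{cases}X_k+\iota C_{ij}Y_k,&i,j\text{ in the same half},\\ Z_k,&\text{otherwise},\end{cases}\qquad a_i^{(k)}y_i^{(k)}=\iota^{k+1}x_i^\star U_k .$$
Here $X_{-1}=Z_{-1}=1$, $Y_{-1}=0$, and
$$U_k=(q-1)sY_{k-1}+wZ_{k-1},$$
$$\alpha_kX_k=U_k-sY_{k-1},\qquad \alpha_kY_k=sX_{k-1},\qquad \beta_kZ_k=U_k-tZ_{k-1}.$$

All these numbers are non-negative. Put $w_q=w-t$ and $W_k=(q-2)sY_{k-1}+w_qZ_{k-1}$. Each of $U_k$, $\alpha_kX_k$ and $\beta_kZ_k$ is at least $W_k$. Hence $W_k>0$ and, for $k\ge2$,
$$W_k\ge\frac{w_q}{\beta_{k-1}}W_{k-1}+\frac{\sigma_q^2}{\alpha_{k-1}\alpha_{k-2}}W_{k-2}.$$
Comparison with a recursion with constant coefficients yields
$$\liminf_{k\to\infty}W_k^{1/k}\ge\frac{w_q+\sqrt{w_q^2+4\sigma_q^2}}{2a_q}.$$
The right-hand side tends to $\psi(w,\sigma)$ as $q\to\infty$, and $|x_i^{(k)}-x_i^\star|\ge\frac23W_k$. Finally, the error is a real matrix applied to $x^\star$. So one of the real vectors $\mathrm{Re}\,x^\star$ and $\mathrm{Im}\,x^\star$ has an error whose upper growth rate is at least as large. ∎

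**Corollary 2.**

1. *Let $0<\sigma\le w$, $w^2+4\sigma^2<1$ and $\psi\ge\sqrt{2/7}$. The supremum of $\lambda_\infty$ over all real, or all complex, systems with $w(R)\le w$ and $\sigma(R)\le\sigma$ equals $\psi(w,\sigma)$.*
2. *If $0<\sigma\le\min\{w,1/2\}$ and $w^2+4\sigma^2>1$, Algorithm 1 diverges for some real system with $w(R)=w$ and $\sigma(R)=\sigma$.*
3. *If $\|R\|_2<1/\sqrt5$, then*
$$\|x^{(k)}-x^\star\|_2\le2\sqrt2\,\big(\sqrt5\,\|R\|_2\big)^{k+1}\|x^\star\|_2 .$$
*Convergence can fail if $1/\sqrt5$ is replaced by any larger threshold.*

*Proof.* Part 1 combines Theorems 2 and 3. In part 2 we have $w>\sqrt{1-4\sigma^2}$ and $\sqrt{w^2+4\sigma^2}>1$, so $\psi>1$ and Theorem 3 applies. For part 3, the case $R=0$ is trivial, and otherwise we use Theorem 2 with $w=\sigma=\|R\|_2$. Sharpness follows from part 2 with $w=\sigma\in(1/\sqrt5,1/2]$. ∎

**Remark 3.** When $\sigma\le w$ and $\psi<\sqrt{2/7}$, we do not determine the worst-case rate exactly. In that case $\ell\le\psi$ and $\ell-w\le0.382\,\ell$, so Theorems 2 and 3 place it between $\psi$ and $1.11\,\psi$.

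### C. Symmetric Systems

For real symmetric $A$ with positive diagonal, the choice $D=A_d^{-1/2}$ makes $R$ symmetric. Symmetry then permits a necessary and sufficient condition. The first half of the proof below is a circle criterion argument [15]. The second uses an energy function like that in the Ostrowski–Reich theorem [17].

**Theorem 4.** *Let $R\ne0$ be real and symmetric with $\sigma(R)^2<2/9$. Then $x^{(k)}\to x^\star$ for every $x^\star$ if and only if $\rho(R)<1$. In that case, with $\lambda=\max\{\rho(R),\,3\sigma(R)/\sqrt2\}<1$,*
$$\|x^{(k)}-x^\star\|_2\le(1+4k)\,\lambda^{k+1}\|x^\star\|_2 .\tag{19}$$

*Proof.* We may take $x^\star$ real. First let $\lambda$ be any number in $[3\sigma(R)/\sqrt2,\,1]$, so that $\sum_js_{ij}^2\le2/9$. Lemma 2 with $\alpha=2/3$ and $c_{ij}=s_{ij}^2$ shows that no pivot vanishes and that
$$a_{i\to j}^{(k)}\ge\tfrac23+\tfrac32s_{ij}^2\ge\tfrac12+|s_{ij}|.$$
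Put $\Delta^{(k)}=\lambda^2y^{(k)}-y^{(k-2)}$. Inner products and norms without subscripts are taken over all nodes and $1\le k\le K$. By (4),
$$\langle f,\Delta\rangle=\sum_{k,i,j}\Big(a_{j\to i}^{(k-1)}\big(u_{ij}^{(k)}\big)^2+s_{ij}u_{ij}^{(k)}u_{ji}^{(k-1)}\Big)\ge\frac12\sum_{k,i,j}\big(u_{ij}^{(k)}\big)^2\ge\frac94\|f\|^2.\tag{20}$$
The first inequality uses $2|uu'|\le u^2+u'^2$. The second is the Cauchy–Schwarz inequality at each node.

*Sufficiency.* Take $\lambda$ as in the statement, so that $\|S\|_2\le1$. By (3), $y^{(k)}=S^{k+1}x^\star+g^{(k)}$, where $g^{(k)}=\sum_{l=1}^kS^{k-l}f^{(l)}$ and $g^{(k)}=0$ for $k\le0$. For $|z|=1$ and real $|\omega|<1$,
$$\mathrm{Re}\,\frac{\lambda^2-z^2}{1-\omega z}\le\mathrm{Re}\,\frac{1-z^2}{1-\omega z}\le2,$$
because $\mathrm{Re}(1-\omega z)>0$ and $|1-z^2|=2|\mathrm{Im}\,z|\le2|1-\omega z|$.

Diagonalise $S$, extend $f$ by zero, and apply Parseval's identity. This gives
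$$\sum_{k=1}^K f^{(k)T}\big(\lambda^2g^{(k)}-g^{(k-2)}\big)\le2\|f\|^2,$$
where eigenvalues $\omega=\pm1$ are covered by continuity. The remaining part of $\Delta^{(k)}$ is $(\lambda^2S^2-I)S^{k-1}x^\star$, which has norm at most $\|x^\star\|_2$. So (20) gives
$$\tfrac94\|f\|^2\le2\|f\|^2+\sqrt K\,\|x^\star\|_2\|f\|.$$
Hence $\|g^{(K)}\|_2\le\sqrt K\|f\|\le4K\|x^\star\|_2$, which proves (19).

*Necessity.* Take $\lambda=1$. By (20), $\|f\|\le\frac49\|\Delta\|$, so $\langle f,\Delta\rangle\le\frac49\|\Delta\|^2$. Define
$$\mathcal E_k=\tfrac12\|y^{(k)}\|_2^2+\tfrac12\|y^{(k-1)}\|_2^2-y^{(k)T}Ry^{(k-1)}.$$
By (3), $\mathcal E_k-\mathcal E_{k-1}=f^{(k)T}\Delta^{(k)}-\frac12\|\Delta^{(k)}\|_2^2$. Therefore $\mathcal E_K\le\mathcal E_0-\frac1{18}\|\Delta\|^2$.

Suppose $\rho(R)\ge1$. Let $x^\star$ be a unit eigenvector of $R$ whose eigenvalue $\omega$ has $|\omega|\ge1$. Then $\mathcal E_0=(1-\omega^2)/2\le0$. If the error tended to zero, so would $\mathcal E_K$, which forces every $\Delta^{(k)}$ to vanish. But then $y^{(k)}=x^\star$ for all odd $k$, a contradiction. ∎

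## VI. Illustrating Examples

The numbers below are evaluations of the formulas above.

### A. Example 1: Signed Hypercube

Following Huang [18], define
$$H_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad H_{d+1}=\begin{bmatrix}H_d&I\\I&-H_d\end{bmatrix}.$$
The matrix $H_d$ is a signed adjacency matrix of the $d$-dimensional cube, and $H_d^2=dI$. Take $R=r\Sigma H_d$, where $r>0$ and $\Sigma$ is any diagonal matrix of signs. This matrix is non-symmetric in general. It has $\rho(|R|)=rd$ and $\|R\|_2=\sigma(R)=r\sqrt d$. The results of [1] need $r<1/d$, whereas Corollary 2 needs only $r<1/\sqrt{5d}$.

The rate also improves where both results apply. Let $\Sigma=I$, $d=16$, $r=0.06$, and let $x^\star$ be the all-ones vector. With $F=\emptyset$, the path sums (9) decay at the rate
$$\frac{2(d-1)r}{1+\sqrt{1-4(d-1)r^2}}\approx0.955.$$
By Remark 2, the bound of [1, Theorem 1] cannot decay faster under any scaling. Theorem 2 gives $\lambda\approx0.431$. It certifies a relative Euclidean error of $10^{-6}$ after 17 iterations, compared with about 300.

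### B. Example 2: Strong and Weak Edges

On the 16-dimensional cube, let $Q=0.03H_{16}$, and let $P$ join antipodal nodes with weight $0.6$. Then $\rho(|R|)=1.08$, so the system is not generalised diagonally dominant. Theorems 2 and 4 do not apply either, since $\sigma(R)>0.6$. With $p=2$, Definition 1 gives $\varrho=0.6$ and $\chi=0.36$. Theorem 1 therefore proves $\lambda_\infty\le0.96$.

### C. Example 3: Comparison with the Jacobi Method

A simulation in [1] found Algorithm 1 to be faster than the Jacobi method. Consider systems with $\|R\|_2=0.9$ and $\sigma(R)=0.3$. Each Jacobi step multiplies the Euclidean error by at most $0.9$.

If $R$ is symmetric, Theorem 4 shows that Algorithm 1 is asymptotically at least as fast. However, $\psi(0.9,0.3)>1.1$. By Theorem 3, there is a non-symmetric system with the same two parameters for which Algorithm 1 diverges with $\lambda_\infty>1.1$.

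## VII. Conclusions

Writing the message-passing solver as the Jacobi method plus edgewise corrections allows the signed Jacobi matrix to enter the error bound. This extends the bound of [1] beyond generalised diagonal dominance, and can shorten the certified running time considerably within that class. In the Euclidean norm it gives the sharp threshold $1/\sqrt5$ and, for $\sigma\le w$ and rates from $\sqrt{2/7}$ upwards, the exact worst-case rate.

The constants $8$ in Theorem 1 and $2/9$ in Theorem 4 are not claimed to be optimal. The extremal systems of Theorem 3 have growing degree, so better constants may hold when the degree is fixed.

## Appendix

*Proof of Lemma 3.* Fix $\alpha'\in(0,\alpha)$, and let $z=((c-\alpha')I-T)^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $z>0$ and $Tz\le(c-\alpha')z$.

Iterate the first equation of (6), starting from $\mu_{i\to j}^{(0)}=c$. We claim that
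$$\mu_{i\to j}^{(k)}z_i\ge t_{ij}z_j+\alpha'z_i.\tag{21}$$
This holds for $k=0$. If it holds at time $k-1$, then $t_{vi}z_i/\mu_{v\to i}^{(k-1)}\le z_v$. Hence $\mu_{i\to j}^{(k)}z_i\ge cz_i-\sum_{v\ne j}t_{iv}z_v$, which gives (21) at time $k$.

The iteration is monotone, so $\mu_{i\to j}^{(k)}$ decreases to a limit $\mu_{i\to j}$ that satisfies (6) and (21). Define $\mu_i$ by (6). The same estimate gives $\mu_iz_i\ge cz_i-(Tz)_i\ge\alpha'z_i$. The limits do not depend on $\alpha'$, so $\alpha\le\mu_i\le\mu_{i\to j}\le c$.

For any vector $\zeta$, put $\zeta_{i\to j}=\zeta_i-t_{ij}\zeta_j/\mu_{i\to j}$. By (6),
$$\mu_{i\to j}\zeta_{i\to j}-\sum_{v\in N_i'\setminus j}t_{iv}\zeta_{v\to i}=\mu_i\zeta_i-\sum_{v\in N_i'}t_{iv}\zeta_{v\to i}=\big((cI-T)\zeta\big)_i.\tag{22}$$

Let $B$ be the non-negative matrix, indexed by directed edges, with entry $t_{iv}/\mu_{i\to j}$ in position $(i\to j,\ v\to i)$ for $v\in N_i'\setminus j$. Take $\zeta=z$. By (21) and (22), the vector $(z_{i\to j})$ is positive and is strictly decreased by $B$ in every component. Thus $\rho(B)<1$, and $(I-B)^{-1}$ is non-negative.

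Now take $\zeta=(cI-T)^{-1}\Psi$. The first inequality of (7) and (22) give $Y_{i\to j}\le\zeta_{i\to j}$. The second inequality of (7) then gives $Y_i\le\zeta_i$. ∎
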